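# Heterogeneity Sets the Convergence Rate of Federated PPO Even with the Ideal Critic

Claude

*Autonomous unpublished manuscript*

## Abstract

FedRAC (Xie and Song, 2025) reverses the actor-critic update order of federated PPO. Its convergence bound has no heterogeneity term because the analysis targets an *ideal critic*, which weights the clients by their state visitation under the optimal policy. We determine the best rate that this critic allows. Let κ bound the disagreement between local critics, let T be the number of rounds, and fix the discount factor and the number of actions. Given the exact ideal critic, PPO still has worst-case error Ω(κ/√T), under both update orders and every penalty schedule. A constant penalty attains this rate once T ≥ κ⁻². Among all deterministic federated algorithms based on exact policy evaluation, the optimal rate is Θ(κ/T), and no fixed amount of additional local training improves it. Both lower bounds hold on systems where plain critic averaging already gives the ideal critic. Heterogeneity therefore slows convergence even when it causes no bias.

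## 1 Introduction

In a single MDP with an exact critic, the KL-regularized update of Proximal Policy Optimization (PPO) converges at rate O(1/T) [1], and linearly if the penalty decreases geometrically [17]. Federated Reinforcement Learning (FRL) with heterogeneous dynamics is harder. Optimizing the average return is NP-hard [15], and the global guarantees for federated policy iteration [18] and policy gradient [8] stop at an error floor that grows with heterogeneity. Lower bounds are known for federated Q-learning schemes [13, 16]. They concern the estimation of one Q-function, rather than the average return.

Xie and Song [19] identified a critic that removes the floor. At each state, it averages the local critics with weights proportional to the clients' visitation under the optimal policy. Their algorithm FedRAC updates the actor first, so that all clients use one shared critic, and their analysis measures this critic against the ideal one. The resulting bound has no explicit heterogeneity term. Its main terms are of order 1/T and 1/√T, and they attribute the second to the nonlinearity of the neural network.

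This raises a question: if the ideal critic is supplied exactly and every approximation error is removed, does heterogeneity still cost anything? Our contributions are as follows.

- **PPO has rate Θ(κ/√T).** The lower bound uses two clients and tabular policies. It holds even if the update order and the penalty are chosen in every round with full knowledge of the system.
- **Every evaluation-based algorithm has error Ω(κ/T).** This holds with three clients, two actions, unlimited messages, and any fixed number of local evaluations per round. It covers deterministic algorithms with exact evaluations, and randomized algorithms with arbitrarily small evaluation errors.
- **The rate O(κ/T) is attainable.** The bound has no factor log T and does not depend on the number of states or clients.

To our knowledge, these are the first lower bounds for the ideal critic. The closest upper bound is the Õ(1/T) rate of optimistic mirror descent under generalized quasar-convexity, due to Ding et al. [5]. Identity (2) below is a condition of that type. Our upper bound adds the factor κ and removes the logarithms in T. Communication lower bounds under client similarity are known for convex and saddle-point problems [2, 4]. Those instances do not transfer directly, because here the objective, the critics and the weights must all come from the same MDPs. We credit individual techniques where they are used.

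## 2 Problem Formulation

### 2.1 FRL Problem

There are $N$ clients with weights $q_n$ summing to one. They share finite sets $\mathcal S$ and $\mathcal A$ with $|\mathcal A|\ge2$, an initial distribution $\mu$, a reward function with values in $[-1,1]$, and a discount factor $\gamma\in(0,1)$. Client $n$ has its own kernel $P_n$. Let $H=1/(1-\gamma)$.

For a stationary policy $\pi$, let $V_n^\pi$ and $Q_n^\pi$ be the value functions of client $n$, and let $\rho_{\pi,n}(s)=\sum_t\gamma^t\Pr(s_t=s)$ be its discounted visitation. The objective is

$$\eta(\pi)=\sum_nq_n\eta_n(\pi),\qquad \eta_n(\pi)=\mathbb E_{s\sim\mu}V_n^\pi(s).$$

Let $\pi^*$ maximize $\eta$ over stationary policies, and write $\mathrm{Gap}(\pi)=\eta(\pi^*)-\eta(\pi)$.

**Definition 2.1 (Level of heterogeneity).** For $\kappa\in(0,1]$, a system is *κ-heterogeneous* if $\|Q_n^\pi-Q_{n'}^\pi\|_\infty\le\kappa$ for all $\pi,n,n'$.

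This is the uniform version of the critic dissimilarity in [19].

### 2.2 The Ideal Critic

Let $Z(s)=\sum_nq_n\rho_{\pi^*,n}(s)$, so that $\sum_sZ(s)=H$. A *weight table* assigns to each state a probability vector $\lambda(s)$ over the clients. It defines the critic

$$\hat Q^\pi(s,a)=\sum_n\lambda_n(s)Q_n^\pi(s,a).$$

The table and its critic are *ideal* if, for some optimal $\pi^*$,

$$Z(s)\hat Q^\pi(s,a)=\sum_nq_n\rho_{\pi^*,n}(s)Q_n^\pi(s,a)\quad\text{for all }\pi,s,a.\tag{1}$$

This is the target in [19, Section 3.4]. Applying the performance difference lemma [7] to each client gives

$$\mathrm{Gap}(\pi)=\sum_sZ(s)\big\langle\hat Q^\pi(s,\cdot),\,\pi^*(\cdot|s)-\pi(\cdot|s)\big\rangle.\tag{2}$$

We call a system *balanced* if the constant table $\lambda_n(s)=q_n$ is ideal. It suffices that $\rho_{\pi^*,n}(s)$ be independent of $n$ outside the states that are absorbing for all clients, since the local critics agree at those states. On a balanced system, ordinary averaging produces the ideal critic without knowledge of $\pi^*$.

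## 3 Federated Algorithms with the Ideal Critic

### 3.1 PPO under Both Update Orders

We study the updates

$$\pi^{t+1}(a|s)\propto\pi^t(a|s)\exp\!\big(\alpha_t\hat Q^{\pi^t}(s,a)+\alpha_t'\hat Q^{\pi^{t-1}}(s,a)\big),\qquad\alpha_t,\alpha_t'\ge0,\tag{3}$$

with $\pi^{-1}=\pi^0$.

Consider a balanced system with tabular Softmax policies, full participation, exact local updates and KL penalty $\beta_t$. Averaging the logits makes the critic-first baseline the case $(\alpha_t,\alpha_t')=(1/\beta_t,0)$. FedRAC uses the global critic of the previous round, so it is the case $(0,1/\beta_t)$. The idealized update analyzed in [19], whose critic has no delay, is the case $(1/\beta_t,0)$ on any system.

### 3.2 General Algorithms

A *$(T,E)$-algorithm* knows everything except the kernels. It is also given $\kappa$ and an ideal table. In each of $T$ rounds, every client makes up to $E$ adaptively chosen *evaluations*

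$$\pi\mapsto(Q_n^\pi,\rho_{\pi,n}).$$

The clients then share everything they have seen. After round $T$, the algorithm outputs a stationary policy.

An evaluation determines the local policy gradient and the local PPO objective. The model therefore includes the exact versions of FedAvg, FedProx, SCAFFOLD and momentum methods, under either update order. We call an evaluation *τ-accurate* if it has error at most $\tau$ in $Q_n^\pi$ (sup norm) and in $(1-\gamma)\rho_{\pi,n}$ ($\ell_1$ norm).

### 3.3 A Rate-Optimal Algorithm

Algorithm 1 combines three known devices: action elimination [10], implicit multiplicative weights [12], and fixed-point iteration over a whole trajectory [9]. The first makes the critics $O(\kappa)$-Lipschitz in the policy. The third solves $K$ implicit steps in $O(K)$ rounds.

**Algorithm 1** (for $T\ge4$). Set $K=\lfloor T/2\rfloor-1$ and $\alpha=1/(16H^3\kappa)$.

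1. In the first round, client 1 runs $\lceil H\log(2H/\kappa)\rceil$ steps of local policy iteration and obtains $\pi^\dagger$. It broadcasts the sets
$$\mathcal A_s=\{a:Q_1^{\pi^\dagger}(s,a)-V_1^{\pi^\dagger}(s)\ge-5H\kappa\}.$$
Initialize $\pi_1,\dots,\pi_K$ to be uniform on these sets.
2. In each of the next $2K$ rounds, the clients evaluate $\pi_1,\dots,\pi_K$. The server then updates all $K$ policies simultaneously:
$$\pi_k(a|s)\ \propto\ \mathbf 1\{a\in\mathcal A_s\}\exp\Big(\alpha\sum_{j\le k}\hat Q^{\pi_j}(s,a)\Big).$$
3. In one more round, evaluate the $K$ policies and output the one with the largest $\eta$.

## 4 Theoretical Analysis

Section 4.1 determines the rate of PPO, and Section 4.2 the rate of the best algorithm. The lower bounds use only balanced systems. The upper bounds hold on all systems, given an ideal table.

### 4.1 The Rate of PPO

**Theorem 4.1 (Lower bound for PPO).** Fix $\gamma$, $\kappa$ and $T\ge1$.

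(a) There are a balanced κ-heterogeneous system with two clients, two actions and $O(T^{3/2})$ states, and an initial policy with all probabilities at least $1/10$, such that every choice of coefficients in (3) gives

$$\min_{0\le t\le T}\mathrm{Gap}(\pi^t)\ge\frac{\gamma^2\kappa}{400\sqrt T}.$$

(b) There is a balanced κ-heterogeneous system with two clients, three actions and six states such that, from the uniform policy, every choice of coefficients with $\alpha_t'\equiv0$ gives

$$\min_{0\le t\le T}\mathrm{Gap}(\pi^t)\ge\frac{\gamma^2\kappa}{10^4\sqrt T}.$$

Appendix A contains the proof. It uses the familiar fact that positive steps along a rotation move outward, as in zero-sum games [3, 14]. We construct MDPs whose ideal critic rotates by $\pi/2+\omega$. The gap is then of order $\omega$, while a step of any length makes only $O(\omega^2)$ progress.

**Proposition 4.2 (Upper bound for PPO).** Consider a κ-heterogeneous system and $D>0$ such that $\mathrm{KL}(\pi^*(\cdot|s)\|\pi^0(\cdot|s))\le D$ for all $s$. With $\alpha_t=\sqrt{2D/(H\kappa^2T)}$ and $\alpha_t'=0$,

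$$\min_{0\le t<T}\mathrm{Gap}(\pi^t)\le\kappa\sqrt{\frac{2H^3D}{T}}+\frac{2H^2}{T}.$$

Appendix B contains the proof.

**Remark 4.3.** For $T\ge\kappa^{-2}$, the best member of the family (3) has worst-case error $\Theta(\kappa/\sqrt T)$. The $T^{-1/2}$ term in [19, Section 4.3] therefore cannot be removed by a linear parameterization, a different penalty schedule, or a change of update order. In the exact tabular setting this term is caused by heterogeneity, and it vanishes with $\kappa$.

### 4.2 The Optimal Rate

**Theorem 4.4 (Lower bound for all algorithms).** Fix $\gamma$, $\kappa$ and $T,E\ge1$. Each statement below holds on some balanced κ-heterogeneous system with three clients and two actions.

(a) Every deterministic $(T,E)$-algorithm with exact evaluations outputs a policy with gap at least $\gamma^3\kappa/(3000\,T)$. The system has $O(T^2E)$ states.

(b) Let $\tau\in(0,1/4]$. For every randomized $(T,E)$-algorithm, there are τ-accurate evaluations under which its expected gap is at least $\gamma^3\kappa/(12000\,T)$. The system has $O(T\tau^{-2}\log(2TE))$ states.

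Appendix C contains the proof. The lower bounds do not decrease with $E$ or $\tau$, which affect only the number of states. The argument combines a resisting oracle [11] with a chain split among machines [2]. The main task is to build MDPs that hide the chain from both the critics and the visitations, while the visitations under $\pi^*$ coincide.

**Theorem 4.5 (Matching upper bound).** Let $T\ge4$ and $E\ge\max\{T,\lceil H\log(2H/\kappa)\rceil+1\}$. Algorithm 1 is a deterministic $(T,E)$-algorithm. On every κ-heterogeneous system, with exact evaluations, its output has gap at most

$$\frac{100\,H^5\,\kappa\log|\mathcal A|}{T}.$$

Appendix D contains the proof.

**Remark 4.6.** Fix $\gamma$ and $|\mathcal A|$. The deterministic minimax error with the ideal critic is $\Theta(\kappa/T)$, uniformly over the budgets $E$ allowed in Theorem 4.5. Reaching a sufficiently small gap $\varepsilon$ thus takes $\Theta(\kappa/\varepsilon)$ rounds for the best algorithm and $\Theta(\kappa^2/\varepsilon^2)$ rounds for PPO. Identical clients need only one round of local policy iteration.

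## 5 Conclusions and Limitations

The ideal critic removes the error floor of heterogeneous FRL, but heterogeneity reappears in the rate. That rate is $\kappa/\sqrt T$ for PPO and $\kappa/T$ for the best algorithm. Neither update order closes this difference.

The bounds match in $\kappa$ and $T$. We have not optimized their dependence on $H$ and $|\mathcal A|$, and the hard instances depend on $T$. Proposition 4.2 treats only the critic without delay. Theorem 4.4 concerns access through evaluations, so it does not cover clients that transmit their kernels, and it leaves open randomized algorithms with perfectly exact evaluations. Algorithm 1 sends $O(T)$ critics per round and, on unbalanced systems, needs an ideal table as input.

# Appendices

Both constructions have equally weighted clients and two absorbing states $s_\pm$. These pay $\pm(1-\gamma)v$ per step, where $v=\kappa/2$, and all other rewards are zero. Every action value then lies in $[-v,v]$, so the systems are κ-heterogeneous. The actions are $a=\pm1$, and $x_i\in[-1,1]$ denotes the mean action at state $i$.

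## A Proof of Theorem 4.1

### A.1 The system

Let $m\ge4$ be even and let $e_i=(\cos\frac{2\pi i}m,\sin\frac{2\pi i}m)^\top$. Then $\sum_ie_i=0$ and $\frac1m\sum_ie_ie_i^\top=I/2$. Let $M$ be the rotation by $\pi/2+\omega$, where $0<\omega\le1/2$.

The states are $1,\dots,m$ and $s_\pm$, and $\mu$ is uniform on $1,\dots,m$. Client $\sigma\in\{\pm1\}$ has kernel

$$P_\sigma(j|i,a)=\frac{1+\sigma a\,e_i^\top Me_j}{2m},\qquad P_\sigma(s_\pm|i,a)=\frac{1\pm\sigma a}4.$$

Put $g=\gamma/2$. For a policy, define

$$z=\frac1m\sum_ix_ie_i,\qquad B=\frac1m\sum_ix_ie_ie_i^\top.$$

The matrix $B$ is symmetric and $\|B\|\le1/2$.

**Lemma A.1.** The system is balanced. Every policy with $B=0$ satisfies

$$\hat Q^\pi(i,a)=g\,\eta(\pi)+g^2v\,a\langle e_i,Mz\rangle,\qquad\mathrm{Gap}(\pi)\ge\frac{\gamma^2\kappa\sin\omega}{8}|z|^2.$$

*Proof.* Let $Y_\sigma=\frac\sigma m\sum_je_jV_\sigma^\pi(j)$. The Bellman equation reads

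$$Q_\sigma^\pi(i,a)=g\big[\eta_\sigma+a(\sigma v+e_i^\top MY_\sigma)\big].\tag{4}$$

Replacing $a$ by $x_i$ gives $V_\sigma^\pi(i)$. Averaging over $i$, first with the factor $\sigma e_i$ and then without it, yields

$$Y_\sigma=gvz+\sigma gBMY_\sigma,\qquad(1-g)\eta_\sigma=g\Big[\frac{\sigma v}m\sum_ix_i+z^\top MY_\sigma\Big].$$

Hence $\frac12(Y_++Y_-)=gv\sum_{k\ge0}(gBM)^{2k}z$, and

$$\eta(\pi)=\frac{g^2v}{1-g}\sum_{k\ge0}g^{2k}\,z^\top M(BM)^{2k}z.\tag{5}$$

Write $M=M_0-(\sin\omega)I$, where $M_0$ is skew-symmetric and $\|M_0\|\le1$. The term $k=0$ of the sum equals $-|z|^2\sin\omega$.

For $k\ge1$, the matrix $M_0(BM_0)^{2k}$ is skew-symmetric, so its quadratic form vanishes. Replacing the $2k+1$ factors $M$ by $M_0$ one at a time bounds the absolute value of term $k$ by $(2k+1)16^{-k}|z|^2\sin\omega$. Since $\sum_{k\ge1}(2k+1)16^{-k}<1$, every policy has $\eta\le0$.

The policy $x=0$ has $\eta=0$ and is therefore optimal. It induces the same Markov chain in both clients, so the system is balanced. For $B=0$, the two claims follow from (4) and (5). ∎

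For $\theta\in\mathbb R^2$, let $\pi_\theta(a|i)\propto\exp(a\langle\theta,e_i\rangle)$. Then $x_i=\tanh\langle\theta,e_i\rangle$, and $B=0$ because $e_{i+m/2}=-e_i$. Moreover,

$$z(\theta)=\nabla\Phi(\theta),\qquad\Phi(\theta)=\frac1m\sum_i\log\cosh\langle\theta,e_i\rangle.$$

By Lemma A.1, update (3) preserves this family of policies and takes the form

$$\theta_{t+1}=\theta_t+g^2v\,\big(\alpha_tMz(\theta_t)+\alpha_t'Mz(\theta_{t-1})\big).\tag{6}$$

**Lemma A.2.** If $\theta\ne0$, then $z(\theta)\ne0$ and its angle with $\theta$ is at most $\pi/m$. If $|\theta|\ge1/2$, then $|z(\theta)|\ge\frac12\tanh\frac12$.

*Proof.* Let $c_i=\langle\theta/|\theta|,e_i\rangle$. The component of $z$ along $\theta$ is $\frac1m\sum_ic_i\tanh(|\theta|c_i)>0$. If $|\theta|\ge1/2$, concavity of $\tanh$ on $[0,\infty)$ bounds it below by $\frac1m\sum_ic_i^2\tanh\frac12=\frac12\tanh\frac12$.

Let $O$ be the reflection in a symmetry axis of the polygon $\{e_i\}$, with unit normal $\nu$. The function $\Phi$ is convex and $O$-invariant, so

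$$0\le\langle z(\theta)-z(O\theta),\theta-O\theta\rangle=4\langle z(\theta),\nu\rangle\langle\theta,\nu\rangle.$$

The axes cut the plane into sectors of opening $\pi/m$. If $\theta$ is interior to a sector, this inequality places $z(\theta)$ in its closure. Continuity covers the remaining $\theta$. ∎

### A.2 Proof of part (a)

Take $\omega=1/(2\sqrt T)$, and let $m$ be the smallest even integer that is at least $\pi T/\omega$. Put $\epsilon=\pi/m$ and $\varphi=\pi/2+\omega$, so that $T\epsilon\le\omega$. Start from $\theta_0=(1,0)$. Every initial action probability is at least $1/(1+e^2)>1/10$.

We show by induction that $\theta_t\ne0$ and that the signed angle $\iota_t$ from $\theta_{t-1}$ to $\theta_t$ lies in $[-t\epsilon,\varphi+t\epsilon]$. This holds at $t=0$, where $\iota_0=0$.

Suppose it holds at some $t<T$, and measure angles from $\theta_t$. By Lemma A.2, the angle of $Mz(\theta_t)$ is within $\epsilon$ of $\varphi$, and the angle of $Mz(\theta_{t-1})$ is within $\epsilon$ of $\varphi-\iota_t$. Both vectors, and $\theta_t$ itself, therefore lie in the sector with angles

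$$[-(t+1)\epsilon,\ \varphi+(t+1)\epsilon].$$

Its opening is at most $\pi/2+3\omega<\pi$, so it is a convex cone containing no line. By (6), it contains the increment $\theta_{t+1}-\theta_t$ and the nonzero vector $\theta_{t+1}$. This completes the induction.

In particular, each nonzero increment makes an angle of at most $\pi/2+2\omega$ with $\theta_t$. Whatever its length,

$$|\theta_{t+1}|\ge|\theta_t|\cos2\omega\ge\Big(1-\frac1{2T}\Big)|\theta_t|.$$

Thus $|\theta_t|\ge1/2$ for all $t\le T$. Lemmas A.1 and A.2, with $\sin\omega\ge0.95\,\omega$, give

$$\mathrm{Gap}(\pi^t)\ge\frac{\gamma^2\kappa}8\cdot\frac{0.95}{2\sqrt T}\cdot0.053\ge\frac{\gamma^2\kappa}{400\sqrt T}.\qquad∎$$

### A.3 Proof of part (b)

Take $m=4$ and $\omega=1/(20\sqrt T)$. Add a third action that copies $+1$ at the states with $e_i\in\{(1,0),(0,1)\}$ and copies $-1$ at the other two. Copies have equal action values, so Lemma A.1 and (6) still apply.

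The uniform policy corresponds to $\theta_0=\frac{\log2}2(1,1)$. Here $\Phi$ is the average of $\log\cosh$ over the two coordinates, $|z|^2\le1/2$, and $\Phi(\theta_0)=\frac12\log\frac98>0.0588$. We claim that

$$\Phi(\theta_{t+1})\ge\min\{\Phi(\theta_0),\ \Phi(\theta_t)-7.5\,\omega^2\}.\tag{7}$$

If $|\theta_{t+1}|\ge1$, then $\Phi(\theta_{t+1})\ge\frac12\log\cosh(2^{-1/2})>\Phi(\theta_0)$.

Otherwise, note that a nonzero increment makes an angle of at most $\pi/2+\omega+\pi/4\le5\pi/6$ with $\theta_t$. Hence $|\theta_t|\le2|\theta_{t+1}|<2$. On the disc of radius 2, the Hessian of $\Phi$ is at least $\frac12\cosh^{-2}(2)\,I\succeq I/30$. A step of length $\ell$ along $Mz(\theta_t)$ therefore changes $\Phi$ by at least

$$-\ell|z|\sin\omega+\ell^2/60\ge-15|z|^2\omega^2\ge-7.5\,\omega^2.$$

This proves (7), and so $\Phi(\theta_t)\ge0.04$ for all $t\le T$. Some coordinate then has $\log\cosh$ at least $0.04$, which gives $|z|^2\ge(1-e^{-0.08})/4>0.019$. Lemma A.1 and $\sin\omega\ge0.99\,\omega$ finish the proof. ∎

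## B Proof of Proposition 4.2

We use the statewise regret argument of [6] and an approximate form of the monotonicity argument of [1]. If $p'\propto p\,e^{\alpha h}$, then every distribution $b$ supported on the support of $p$ satisfies

$$\alpha\langle h,b-p'\rangle=\mathrm{KL}(b\|p)-\mathrm{KL}(b\|p')-\mathrm{KL}(p'\|p).\tag{8}$$

Let $\alpha$ be the constant step size. We suppress the state where possible, and write $d_t=\pi^{t+1}-\pi^t$ and $G_t=\mathrm{KL}(\pi^t\|\pi^{t+1})/\alpha\ge0$. Using (8) with $b=\pi^t$ and with $b=\pi^*$ gives

$$\langle\hat Q^{\pi^t},d_t\rangle=G_t+\frac{\mathrm{KL}(\pi^{t+1}\|\pi^t)}\alpha,$$

$$\langle\hat Q^{\pi^t},\pi^*-\pi^t\rangle=G_t+\frac{\mathrm{KL}(\pi^*\|\pi^t)-\mathrm{KL}(\pi^*\|\pi^{t+1})}\alpha.\tag{9}$$

Since $\|\hat Q^{\pi^t}-Q_1^{\pi^t}\|_\infty\le\kappa$, the first identity and Pinsker's inequality imply

$$\langle Q_1^{\pi^t},d_t\rangle\ge G_t+\frac{\|d_t\|_1^2}{2\alpha}-\kappa\|d_t\|_1\ge G_t-\frac{\alpha\kappa^2}2.$$

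The performance difference lemma for client 1 now gives

$$V_1^{\pi^{t+1}}(s)-V_1^{\pi^t}(s)\ge G_t(s)-H\alpha\kappa^2/2.$$

Consequently $\sum_{t<T}G_t(s)\le2H+TH\alpha\kappa^2/2$. Summing (9) over $t$ and applying (2), we obtain

$$\frac1T\sum_{t<T}\mathrm{Gap}(\pi^t)\le H\Big(\frac D{\alpha T}+\frac{2H}T+\frac{H\alpha\kappa^2}2\Big).$$

Substituting the value of $\alpha$ proves the claim. ∎

## C Proof of Theorem 4.4

### C.1 The system

Let $L=30T$ and let $W$ be even. The states are an initial state $s_0$, the states $s_\pm$, and disjoint layers $I_0,\dots,I_{L-1}$ of $W$ states each. Layer indices are taken modulo $L$.

A *code* assigns a number $u_i\in[-1,1]$ to each layer state so that, in every layer,

$$\sum_{i\in I_j}u_i=0,\qquad\sum_{i\in I_j}|u_i|=W/2.$$

Layers $0$ and $L-1$ are *frozen*. Their code is fixed and public, and the action at a state $i$ in these layers is replaced by $\operatorname{sign}u_i$, with $\operatorname{sign}0=1$. Define

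$$z_j=\frac1W\sum_{i\in I_j}u_ix_i\in[-\tfrac12,\tfrac12],\qquad\bar x_j=\frac1W\sum_{i\in I_j}x_i,\qquad k_j=1-\frac jL\quad(0\le j<L).$$

Every policy has $z_0=z_{L-1}=1/2$.

Client $n\in\{0,1,2\}$ partitions the layers into *blocks* $\{j-1,j,j+1\}$ with $j\equiv n\pmod3$. Layer $j$ is the *center* of its block, and the other two are its *sides*. The client's transitions are as follows.

- At a center state, action $a$ leads to $s_a$.
- At a side state $i\in I_{j\pm1}$, action $a$ leads to $s_{-a}$ with probability $1/2$. It leads to each $i'\in I_j$ with probability $(1\pm k_ja\,u_iu_{i'})/(2W)$.
- From $s_0$, each side state is reached with probability $p$ and each center state with probability $(1-\gamma)p$, where $p=3/((3-\gamma)LW)$.

These probabilities are nonnegative and sum to one. Each state other than $s_\pm$ is visited at most once. Direct calculation gives, at a center state $i\in I_j$,

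$$Q_n^\pi(i,a)=\gamma va,\qquad\rho_{\pi,n}(i)=\gamma p+\frac{\gamma^2p}2k_ju_i(z_{j+1}-z_{j-1}),\tag{10}$$

and, at a side state $i\in I_{j\pm1}$,

$$Q_n^\pi(i,a)=\frac{\gamma v}2\big(-a+\gamma\bar x_j\pm\gamma k_ja\,u_iz_j\big),\qquad\rho_{\pi,n}(i)=\gamma p.\tag{11}$$

**Lemma C.1.** For every code, the system is balanced and

$$\mathrm{Gap}(\pi)\ge\frac{\gamma^3\kappa}{12L^2}\sum_{j=0}^{L-2}\Big(\frac14-z_jz_{j+1}\Big).\tag{12}$$

Every term of this sum is nonnegative.

*Proof.* Summing over the transitions into $s_\pm$ gives

$$\eta_n(\pi)=\gamma v\Big(\sum_{i\text{ center}}\rho_{\pi,n}(i)x_i-\frac12\sum_{i\text{ side}}\rho_{\pi,n}(i)x_i\Big).$$

Each layer is a center for one client and a side for two. The contributions of the constant $\gamma p$ therefore cancel in the average over clients. With $C=\gamma^3vpW/6\ge\gamma^3\kappa/(12L)$, this leaves

$$\eta(\pi)=C\sum_jk_jz_j(z_{j+1}-z_{j-1})=C\sum_j(k_j-k_{j+1})z_jz_{j+1}.$$

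The term $j=L-1$ involves only frozen layers and is constant. Every other coefficient $k_j-k_{j+1}$ equals $1/L$. Thus the policy $x_i=\operatorname{sign}u_i$, which has $z_j=1/2$ for all $j$, is optimal, and (12) follows.

Under this policy, (10) and (11) give visitation $\gamma p$ at every layer state for every client. The visitation of $s_0$ is 1 for every client, so the system is balanced. ∎

The constant table is ideal for every code, so giving it to the algorithm reveals nothing.

### C.2 Hiding the code

We strengthen the algorithm by letting the clients act one at a time, each seeing all earlier answers. There are then $3T$ *turns* of at most $E$ evaluations each.

We maintain a cyclic interval of *revealed* layers, initially $\{L-1,0\}$. Before each turn, enlarge it to the smallest union of the acting client's blocks that contains it. This adds at most four layers, on a schedule that does not depend on the queries. The other layers are *hidden*. At the end, at least $L-12T-2\ge L/2$ layers are hidden.

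During a turn, each block of the acting client is entirely revealed or entirely hidden. Define the *truncated answer* to a query as the evaluation obtained by setting $u=0$ on the hidden blocks. It depends only on the revealed part of the code.

**Lemma C.2.** If the queried policy has $|z_j|\le\tau$ on all hidden layers, the truncated answer is τ-accurate. If $z_j=0$ on all hidden layers, it is exact.

*Proof.* By (10) and (11), truncation changes $Q_n^\pi$ by at most $\tau$ at layer states, and hence by at most $\tau$ at $s_0$.

Among non-absorbing states, it changes the visitation only at center states, by at most $p\tau$ each. There are $LW/3$ center states and $pLW/3\le1/2$, so these changes total at most $\tau/2$. The induced change at $s_\pm$ totals at most $\gamma H\tau/2$. The $\ell_1$ error in $\rho_{\pi,n}$ is thus at most $H\tau/2$. The same argument applies with $\tau=0$. ∎

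### C.3 Proof of part (a)

Put $J=3TE+2$ and $W=2J$. Give the truncated answer to every query. Choose the code of a layer when the layer is revealed, or after the output if it is never revealed.

At that moment, require the layer's code to be orthogonal to the all-ones vector and to the restrictions of all mean-action vectors queried or output so far. These are at most $J$ homogeneous linear constraints. They cut a nonempty polytope out of $[-1,1]^W$, and any vertex of it has at least $W-J=W/2$ coordinates equal to $\pm1$. Scaling a vertex by a factor of at most 1 gives $\ell_1$ norm $W/2$, and hence a valid code.

Each query now has $z_j=0$ on all layers that were hidden when it was made. By Lemma C.2, all answers are exact for the final system. The output has $z_j=0$ for at least $L/2$ indices in $\{1,\dots,L-2\}$. By (12), its gap is at least

$$\frac{\gamma^3\kappa}{12L^2}\cdot\frac L8=\frac{\gamma^3\kappa}{2880\,T}.\qquad∎$$

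### C.4 Proof of part (b)

Keep $J=3TE+2$, and let $W$ be the smallest even integer that is at least $\tau^{-2}\log(4JL)$. Pair up the states of each non-frozen layer. Give each pair the code $\pm(\frac12,-\frac12)$ with an independent uniform sign.

First run the algorithm on truncated answers. Each query, and the output, is independent of the code of the layers hidden at that time. For such a layer, $z_j$ is a sum of $W/2$ independent signs with coefficients of magnitude at most $1/W$. Hoeffding's inequality gives

$$\Pr(|z_j|>\tau)\le2e^{-W\tau^2}.$$

There are at most $JL$ pairs of a policy and a hidden layer. With probability at least $1/2$, all of them have $|z_j|\le\tau$.

Now let the actual oracle return the truncated answer whenever it is τ-accurate, and the exact answer otherwise. On the event above, the two runs coincide by Lemma C.2. Since $\tau\le1/4$, at least $L/2$ terms of (12) are then at least $1/8$. The expected gap is therefore at least $\gamma^3\kappa/(384L)=\gamma^3\kappa/(11520\,T)$. Some fixed code gives at least this expectation over the algorithm's randomness. ∎

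## D Proof of Theorem 4.5

Algorithm 1 uses $2K+2\le T$ rounds and respects the budget $E$. Call a policy *admissible* if it is supported on the sets $\mathcal A_s$, and write $\|\pi-\pi'\|=\max_s\|\pi(\cdot|s)-\pi'(\cdot|s)\|_1$. Let $Q_n^*$ and $V_n^*$ be the optimal values of client $n$'s own MDP, and let $A_n^*=Q_n^*-V_n^*$.

**Step 1: the retained actions.** Each step of policy iteration reduces the sup-norm error by a factor $\gamma$. Hence $V_1^*-V_1^{\pi^\dagger}$ and $Q_1^*-Q_1^{\pi^\dagger}$ take values in $[0,\kappa]$. It follows that

$$A_1^*(s,a)\ge-6H\kappa\ \text{ for }a\in\mathcal A_s,\qquad A_1^*(s,a)<-4H\kappa\ \text{ for }a\notin\mathcal A_s.\tag{13}$$

In particular, the optimal actions of client 1 are retained.

Maximizing over policies in Definition 2.1 shows that $\|Q_n^*-Q_1^*\|_\infty\le\kappa$ and $\|V_n^*-V_1^*\|_\infty\le\kappa$. Thus $A_n^*\ge-8H\kappa$ on retained actions, for every $n$.

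**Step 2: the critics are $O(\kappa)$-Lipschitz.** For admissible $\pi$, the performance difference lemma gives $V_n^*-V_n^\pi\le8H^2\kappa$. For $a\in\mathcal A_s$, therefore,

$$0\le V_n^*(s)-Q_n^\pi(s,a)\le8H\kappa+8\gamma H^2\kappa=8H^2\kappa.$$

If $\pi'$ is also admissible, this implies

$$|\langle Q_n^\pi(s,\cdot),\pi'(\cdot|s)-\pi(\cdot|s)\rangle|\le4H^2\kappa\|\pi'-\pi\|.$$

A second application of the lemma shows that $V_n^\pi$ is $\Lambda$-Lipschitz in sup norm over admissible policies, with $\Lambda=4H^3\kappa$. The same then holds for $Q_n^\pi$, $\hat Q^\pi$ and $\eta$. Note that $\alpha\Lambda=1/4$.

**Step 3: the iteration contracts.** Give $K$-tuples of admissible policies the complete metric $d=\max_k2^{-k}\|\pi_k-\pi_k'\|$, whose diameter is at most 1. Softmax is 1-Lipschitz from $\ell_\infty$ to $\ell_1$. If two tuples are at distance $d$, then after one server update their $k$-th policies differ by at most

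$$\alpha\Lambda\sum_{j\le k}2^jd\le2^{k-1}d.$$

The update is thus a $\frac12$-contraction and has a fixed point $(\bar\pi_1,\dots,\bar\pi_K)$. After $2K$ updates,

$$\|\pi_k-\bar\pi_k\|\le2^{k-2K}\le2^{-K}.\tag{14}$$

**Step 4: regret at the fixed point.** Define

$$F(s,a)=\frac1K\sum_{k=1}^K\Big(\hat Q^{\bar\pi_k}(s,a)-\big\langle\hat Q^{\bar\pi_k}(s,\cdot),\bar\pi_k(\cdot|s)\big\rangle\Big),\qquad\epsilon=\frac{\log|\mathcal A|}{\alpha K}.$$

Let $\bar\pi_0$ be uniform on each $\mathcal A_s$. The fixed point satisfies $\bar\pi_k\propto\bar\pi_{k-1}\exp(\alpha\hat Q^{\bar\pi_k})$. Summing (8) over $k$, with $b$ the point mass at $a$, gives $F(s,a)\le\epsilon$ for every $a\in\mathcal A_s$.

The policy $\pi^*$ may use removed actions, so we must bound these too. Let $\delta=V_1^*-\frac1K\sum_kV_1^{\bar\pi_k}\ge0$. Replacing $\hat Q$ by $Q_1$ changes $F$ by at most $2\kappa$, so

$$\big|F(s,a)-A_1^*(s,a)-\delta(s)+\gamma(P_1\delta)(s,a)\big|\le2\kappa.\tag{15}$$

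Take $a$ to be optimal for client 1. It is retained and has $A_1^*(s,a)=0$, so (15) gives $\delta(s)\le\epsilon+2\kappa+\gamma\|\delta\|_\infty$. Hence $\|\delta\|_\infty\le H(\epsilon+2\kappa)$. For a removed action, (13) and (15) now yield

$$F(s,a)\le2\kappa-4H\kappa+H(\epsilon+2\kappa)\le H\epsilon.$$

Thus $F\le H\epsilon$ for all states and actions.

**Step 5: the gap.** By (2),

$$\frac1K\sum_k\mathrm{Gap}(\bar\pi_k)=\sum_{s,a}Z(s)\pi^*(a|s)F(s,a)\le H^2\epsilon.$$

By (14) and Step 2, the best computed policy has gap at most

$$H^2\epsilon+\Lambda2^{-K}\le\frac{(16H^5\log|\mathcal A|+2H^3)\,\kappa}K\le\frac{100H^5\kappa\log|\mathcal A|}T.$$

The last inequality uses $K\ge T/5$ and $|\mathcal A|\ge2$. ∎
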